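# A Square-Root Law for the Generalization of Universal Outlier Detectors

Claude

*Autonomous unpublished manuscript*

## Abstract

UniOD (Fu and Fan, 2026) trains one outlier detector on $M$ labeled datasets of $n$ points each, using $K$ graph isomorphism networks and $K$ graph transformers of depth $L$. Its generalization bound is proportional to the *gain* of the model, that is, the product of the Lipschitz constants of its layers. Linear dependence on the gain is also the rule among earlier bounds that avoid polynomial factors of the width. We prove that, under the same spectral and $\ell_{2,1}$ constraints, the square root of the gain suffices. The new bound has no width factor and no $\ln M$ factor, and its transformer term stays bounded as $n$ grows. The number of datasets required falls from about $Kn^{2L}$ or more to about $Kn^{L}$, and models with small training error attain the rate $M^{-2/3}$. A lower bound, built from actual Gaussian-kernel graphs and their SVD features, shows that $Kn^L$ is optimal up to logarithmic factors. The main tool is an unbiased random description of a layer whose length is linear, rather than quadratic, in the inverse accuracy.

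## 1 Introduction

A universal outlier detector is trained on a collection of labeled datasets and then applied, unchanged, to a new one. The independent observations in this problem are whole datasets. Since labeled datasets are scarce, the central statistical question is how many of them are needed.

Fu and Fan (2026, Theorem 4.1) address this question for UniOD, a model that combines graph isomorphism networks (GINs) and graph transformers (GTs). The complexity term of their bound is
$$
\frac{24\sqrt K\mu\, b_W^{L'}(C_{\rm GIN}+C_{\rm GT})\ln M}{M\sqrt n},\qquad
C_{\rm GIN}=b_A^Lc_Xb_W^{LL'}(LL')^{3/2}\frac{b_W'}{b_W}\sqrt{\ln(2\bar d^2)}. \tag{1}
$$
Here $b_W$ and $b_W'$ bound the spectral and $\ell_{2,1}$ norms of the weights, and $b_A$ bounds the spectral norms of the similarity matrices. Further, $c_X$ is the Frobenius norm of the stacked features, $\bar d$ is the width, $L'$ is the MLP depth, and $\mu$ is the Lipschitz constant of the loss. This result has three limitations.

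- **Linear dependence on the gain.** For UniOD's graphs $b_A$ is of order $n$, so (1) requires $M\gtrsim Kn^{2L}$.
- **Growth of the transformer term.** Unless attention is assumed to be Lipschitz, $C_{\rm GT}/c_X$ grows at least as fast as $n^{L/2}$.
- **Slow decay in $M$.** The rate is $M^{-1/2}\ln M$ even when the training error is zero.

Our contributions address all three.

- We prove a width-free bound proportional to the square root of the gain, uniformly over all weights of the GINs, the GTs and the classifier. Its GT term is bounded independently of $n$.
- We obtain the rate $M^{-2/3}$ for models with small training error, assuming only a bounded Lipschitz loss.
- We prove that the square-root dependence on the GIN gain and on $K$ is optimal up to logarithmic factors.

## 2 Related Work

**Norm-based Bounds for Deep Networks.** Under spectral and $\ell_{2,1}$ constraints, Bartlett et al. (2017) bound the metric entropy at scale $\epsilon$ by a multiple of $(\text{gain}/\epsilon)^2$. The size-independent bounds of Golowich et al. (2018) are also linear in a product of norms. Shamir (2026) obtains the width-free entropy $(\text{gain}/\epsilon)^4$, up to logarithms, under the weaker Frobenius constraint. Ledent et al. (2025) lower the power of the gain using Schatten norms, but pay a polynomial in the hidden width. We obtain entropy proportional to $\text{gain}/\epsilon$ and pay only the square root of the *input* dimension. Some dependence on the input dimension is necessary, because linear predictors have entropy exponent 2 in unbounded dimension.

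**Bounds for Graph Networks and Transformers.** The GIN term in (1) comes from Wang and Fan (2024). Ju et al. (2023) give bounds linear in the norm of the powered diffusion matrix. Their matching lower bound uses the logistic loss, whose range grows with the gain, so it does not apply to a fixed bounded loss. For transformers, the bounds of Edelman et al. (2022) and Trauger and Tewari (2024) are linear in the gain. Those of Sakai and Imaizumi (2026) trade powers of the gain for powers of the width. Our per-layer attention factor $1+4B_i$ is of the kind used by Edelman et al.

**Random Descriptions of Networks.** The closest techniques are those of Daniely and Granot (2019) and Shamir (2026). The former describe smooth networks by short unbiased random codes. The latter samples hidden neurons, lets the next weight matrix average the noise, and tolerates bias after each activation. We follow this plan, but describe each neuron at a random precision using the debiasing device of McLeish (2011) and Rhee and Glynn (2015). Multiscale sampling also underlies entropy estimates for convex hulls (Ball and Pajor, 1990). Our lower bound uses the Hermite-expansion method for least eigenvalues (Oymak and Soltanolkotabi, 2020; Nguyen et al., 2021) and Maurey's sampling argument.

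## 3 Methodology

### 3.1 Problem Statement

We work with the model analyzed by Fu and Fan, which has no biases, residual connections or layer normalization.

**Data.** Consider a dataset of $n$ points whose mean distance over all $n^2$ ordered pairs is $\bar\sigma$. For $k=1,\dots,K$, let $A_k$ be its Gaussian kernel matrix, with entries $\exp(-\|x-x'\|^2/2\sigma_k^2)$ and bandwidth $\sigma_k=\rho_k\bar\sigma$. Let
$$X_k=[\sqrt{\lambda_1}u_1,\dots,\sqrt{\lambda_d}u_d]$$
be formed from the $d$ leading eigenpairs of $A_k$, with any fixed rule for signs and ties. Since $X_kX_k^\top\preceq A_k$, each row of $X_k$ has norm at most 1. At least half of all pairs lie within distance $2\bar\sigma$, so
$$\tfrac n2e^{-2/\rho_k^2}\le\|A_k\|_2\le\|X_k\|_F^2\le n. \tag{2}$$
We write $b_A$ for the largest $\|A_k\|_2$ in the training sample.

**Model.** There are three kinds of blocks.

- A *dense block* is $Z\mapsto\phi(ZW)$. The activation acts entrywise, is 1-Lipschitz, and may vary between blocks. As in Bartlett et al. (2017), we require $\phi(0)=0$.
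- An *aggregation block* is $Z\mapsto A_kZ$.
- An *attention block* concatenates $H$ heads $\operatorname{softmax}\big(ZW_Q(ZW_K)^\top/T\big)ZW_V$. The temperature $T>0$ is fixed; Fu and Fan take $T=\sqrt{\bar d}$.

A GIN layer is an aggregation block followed by $L'$ dense blocks. A GT layer is an attention block followed by $L'$ dense blocks. Each $X_k$ feeds an $L$-layer GIN and an $L$-layer GT. The outputs of these $2K$ *branches* are concatenated, and $L'$ further dense blocks produce two logits per point. A softmax then gives $\hat y$.

For arbitrary fixed widths, let $\mathcal F$ consist of all such models in which every weight matrix, with columns $w_j$, satisfies
$$\|W\|_2\le b,\qquad \|W\|_{2,1}=\sum_j\|w_j\|\le b'.$$
Thus $b=b_W$ and $b'=b_W'$. Put $\kappa=b'/b$. Since $\|W\|_2\le\|W\|_{2,1}$, we may assume $\kappa\ge1$.

**Risk.** The loss $\ell(y,\hat y)\in[0,\beta]$ is $\mu$-Lipschitz in $\hat y$, and hence in the logits. The loss of a dataset is the average loss of its points. Its expectation is $\mathcal L(f)$, and its average over $M$ i.i.d. training datasets is $\hat{\mathcal L}(f)$. Points within a dataset may be arbitrarily dependent. Throughout, $C$ and $c$ denote positive absolute constants.

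### 3.2 Proposed Method

We describe the network one block at a time. Rounding a layer to accuracy $\eta$ in Frobenius norm would cost order $\eta^{-2}$ bits. Three observations reduce this to order $\eta^{-1}$.

First, the $\ell_{2,1}$ constraint on the *previous* layer makes the norms of its neurons summable. A neuron with incoming weights $w$ can therefore be described to accuracy $t$ with order $\|w\|/t$ bits.

Second, choosing $t$ at random turns this into an unbiased estimate with variance $\eta^2$ and expected length of order $\|w\|/\eta$. The $\ell_{2,1}$ constraint on the *current* layer bounds the total length.

Third, the errors of different neurons are independent and centered. The *next* matrix $W$ turns them into an error of order $\eta\|W\|_F$, however many neurons there are.

## 4 Theoretical Analysis

### 4.1 Generalization Ability Analysis

The rows entering the $i$-th attention block have norm at most $R_i=(\sqrt H\,b^{1+L'})^{i-1}$. Its attention scores are therefore bounded by $B_i=b^2R_i^2/T$. Define
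$$
\Lambda_{\rm GIN}=b_A^Lb^{LL'},\qquad
\Lambda_{\rm GT}=H^{L/2}b^{L(1+L')}\prod_{i=1}^L(1+4B_i),\qquad
p=2+\sum_{i=1}^L\min\{\ln n,2B_i\},
$$
and
$$
\mathcal C=K\big((LL')^2+\ln K\big)\,\kappa^2(\kappa+\sqrt d)\;b^{L'}\big(\Lambda_{\rm GIN}+pH\sqrt\kappa\,\Lambda_{\rm GT}\big).
$$

**Theorem 4.1.** *In the setting of Section 3.1, each of the following holds with probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$.*

*(a)*
$$
\mathcal L(f)\le\hat{\mathcal L}(f)+C\sqrt{\frac{\beta(\beta+\mu\mathcal C)}{M}}+3\beta\sqrt{\frac{\ln(2/\delta)}{2M}}.
$$

*(b) With $b_A$ replaced by $n$ in $\mathcal C$,*
$$
\mathcal L(f)\le2\hat{\mathcal L}(f)+C\beta\Big(\frac{\mu\mathcal C}{\beta M}\Big)^{2/3}+C\beta\,\frac{\ln(2/\delta)+\ln\ln(3M)}{M}.
$$

Appendix A contains the proof. We draw the following consequences.

- **The gain enters through its square root.** For fixed $\rho_k$, (2) gives $b_A\asymp n$ and $c_X\asymp\sqrt{Mn}$. Also $\bar d\ge2K$. The ratio of our GIN term to that of (1) is therefore at most a constant times
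$$\frac1{\ln M}\sqrt{\frac{\beta(\kappa+\sqrt d)}{\mu\,b_A^Lb^{(L+1)L'}}}.$$
This is small once the gain exceeds $\beta(\kappa+\sqrt d)/\mu$, and it decays like $n^{-L/2}$.
- **The GT term is bounded in $n$**, since $p\le2+2\sum_iB_i$. It grows like $d^{1/4}$, whereas $C_{\rm GT}$ grows like $d\sqrt{\ln d}$. Our cover also ranges over the GT and classifier weights, which the proof of (1) accounts for only through Lipschitz constants.
- **Small training error gives a faster rate.** If $\hat{\mathcal L}(f)=O(M^{-2/3})$, then $\mathcal L(f)=O(M^{-2/3})$.
- **The improvement applies to plain MLPs.** For a scalar network of $D$ dense blocks on the unit ball of $\mathbb R^d$, the same proof gives the empirical entropy bound $1+CD^2\kappa^{3/2}(\kappa+\sqrt d)\,b^D/\epsilon$. The bound of Bartlett et al. (2017) is $D^3\kappa^2\ln(2\bar d^2)\,b^{2D}/\epsilon^2$.

### 4.2 Optimality Analysis

UniOD's graphs and features cannot be chosen freely, because all of them derive from one point cloud. The next theorem respects this restriction. Its range of bandwidths includes those used by Fu and Fan.

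**Theorem 4.2.** *There are absolute constants $m_0$ and $C_0$ with the following property. Let the activations be ReLU, and let $L'\ge3$, $\kappa\ge2$, $\rho_k\in[1/2,3]$ and $\ell(y,\hat y)=1-\langle y,\hat y\rangle$ for one-hot $y$. Let $m_0\le m<d$ with $2^m\mid n$. Put*
$$
g=n^Lb^{(L+1)L'},\qquad \Gamma=e^{-48L}g,\qquad N=\Big\lfloor\frac{(K\Gamma)^{1-9/m}}{C_0m^{21}}\Big\rfloor .
$$
*Suppose that $\Gamma\ge1$, that $N\ge2$, and that the hidden widths are at least $\max\{2m+2,\lceil g\rceil\}$. Then there is a distribution over datasets of $n$ points, each with any prescribed number of outliers up to $n/4$, such that for every $M$,*
$$
\mathbb E\sup_{f\in\mathcal F}\big(\mathcal L(f)-\hat{\mathcal L}(f)\big)\ge\frac1{26}\min\Big\{1,\sqrt{\frac NM}\Big\}.
$$

Appendix C contains the proof. Together, the two theorems give the following picture.

- **The sample complexity is $\tilde\Theta(Kn^L)$.** Fix $L,L',H,b,\kappa$ and $T\ge1$. Take $n=2^m$, $m<d\le\operatorname{polylog}n$ and $K\le\operatorname{poly}n$. Then $(K\Gamma)^{9/m}=O(1)$. Integrating Theorem 4.1(a) over $\delta$, the worst-case expected gap of wide models equals $\min\{1,\sqrt{Kn^L/M}\}$ up to powers of $\ln n$.
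- **The exponent $1/2$ cannot be lowered uniformly in $d$.** For fixed large $d$, taking $m=d-1$ shows that any width-free bound at rate $M^{-1/2}$ must contain the gain to a power at least $1/2-O(1/d)$.

## 5 Conclusion

Under spectral and $\ell_{2,1}$ constraints, the number of datasets that UniOD needs is linear in its gain, and this is nearly optimal for wide models. We do not claim optimality for the powers of $\kappa$ and $d$, for the GT term, or for the rate in part (b). Our power of $\kappa$ is larger than that in (1), so the improvement concerns large gains. By (2), this is the relevant regime for large $n$. For narrow networks, parameter counting can be better than either bound. Neither bound is numerically informative at the value $M=15$ used in the UniOD experiments.

## References

- K. Ball and A. Pajor. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, 1990.
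- P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
- O. Bousquet. *Concentration Inequalities and Empirical Processes Theory Applied to the Analysis of Learning Algorithms*. PhD thesis, École Polytechnique, 2002.
- A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. arXiv:1910.05697, 2019.
- B. Edelman, S. Goel, S. Kakade and C. Zhang. Inductive biases and variable creation in self-attention mechanisms. ICML, 2022.
- D. Fu and J. Fan. UniOD: A universal model for outlier detection across diverse domains. ICLR, 2026. arXiv:2507.06624.
- N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
- H. Ju, D. Li, A. Sharma and H. Zhang. Generalization in graph neural networks: Improved PAC-Bayesian bounds on graph diffusion. arXiv:2302.04451, 2023.
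- A. Ledent, R. Alves and Y. Lei. Generalization bounds for rank-sparse neural networks. arXiv:2510.21945, 2025.
- D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.*, 2011.
- M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*, 2nd ed., 2018.
- Q. Nguyen, M. Mondelli and G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. ICML, 2021.
- S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization. *IEEE J. Sel. Areas Inf. Theory*, 2020.
- A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.*, 1986.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- M. Sakai and M. Imaizumi. Spectrum-adaptive generalization bounds for trained deep transformers. arXiv:2605.07297, 2026.
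- O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
- J. Trauger and A. Tewari. Sequence length independent norm-based generalization bounds for transformers. AISTATS, 2024.
- Z. Wang and J. Fan. Graph classification via reference distribution learning: Theory and practice. NeurIPS, 2024.

## A Proof for Theorem 4.1

After some preliminaries, the proof has three steps: 1) construct a short random description of the model; 2) convert it into a covering number bound; 3) deduce the risk bounds. The lemmas stated here are proved in Appendix B.

**Norms.** Fix the sample and stack the datasets, so that every feature matrix has $Mn$ rows. Aggregation and attention matrices then become block diagonal. For $q\ge2$ and a matrix $Z$ with rows $z_a$, let
$$|Z|_q=\Big(\frac1{Mn}\sum_a\|z_a\|^q\Big)^{1/q}.$$
For an array $S$ of attention scores, $|S|_q$ is the normalized $\ell_q$ norm of its $Mn^2$ entries. We use $q=p$ in the GTs and $q=2$ elsewhere. Note that $|Z|_2\le|Z|_q$ and $|ZU|_q\le\|U\|_2|Z|_q$. Minkowski's inequality in $L_{q/2}$ gives
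$$|[Z_1,\dots,Z_H]|_q^2\le\sum_h|Z_h|_q^2. \tag{3}$$
For independent centered random matrices or arrays $\xi_j$, we have the type-2 inequality
$$\mathbb E\Big|\sum_j\xi_j\Big|_q^2\le4q\sum_j\mathbb E|\xi_j|_q^2. \tag{4}$$
It follows by symmetrization, Khintchine's inequality with constant $\sqrt q$ in each row, and Minkowski's inequality in $L_{q/2}$.

We measure the complexity of the linear functions of a matrix $G$ by
$$\nu(G)=\sup_{t>0}\;t\ln\mathcal N\big(\{Gw:\|w\|\le1\},t,|\cdot|_q\big).$$

**Lemma A.1.** *If $G$ has columns $g_1,\dots,g_s$, then $\nu(G)\le C\sqrt q\,\min\{\sum_j|g_j|_q,\ \sqrt s\,|G|_q\}$. Moreover, $|Gw|_q\le2\nu(G)\|w\|$ for all $w$.*

**Sorting.** Permuting the neurons of a block, together with the rows of the matrices that read them, preserves the model and the constraints. We may therefore sort columns by decreasing norm. For $W_Q$ and $W_K$ we use one common permutation and sort by the sum of the two norms. Every weight matrix then satisfies
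$$\|w_j\|\le\min\{b,2b'/j\}. \tag{5}$$
The last matrix has only two columns, so it satisfies (5) without sorting.

**Sketches.** Let $\Theta$ be a finite set of sorted parameters, and let $\theta$ be uniform on $\Theta$. A *sketch* is a matrix $G=G(\theta,\omega)$, where the *coins* $\omega$ are discrete and independent of $\theta$. Its cost is the conditional Shannon entropy
$$\operatorname{cost}(G)=\mathbb H(G\mid\omega).$$
For sketches, $\mathbb E$ averages over the coins only, and bounds involving $\mathbb E$ are asserted for every $\theta$. Put $\bar\nu(G)=\max_\theta\mathbb E\nu(G)$.

We measure errors by the seminorm
$$[\![E]\!]_q=\sup\big\{(\mathbb E|EU|_q^2)^{1/2}:\ \|U\|_2\le1,\ \|U\|_F^2\le\kappa\big\}.$$
A weight matrix $W$ has $\|W\|_F^2\le bb'=\kappa b^2$. Hence, for every weight matrix $W$ and every matrix $U$,
$$
[\![E]\!]_q\le(\mathbb E|E|_q^2)^{1/2},\qquad
(\mathbb E|EW|_q^2)^{1/2}\le b[\![E]\!]_q,\qquad
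(\mathbb E|EU|_q^2)^{1/2}\le\|U\|_F[\![E]\!]_q. \tag{6}
$$
Suppose that, given some of the coins, the columns $e_j$ of $E$ are independent and centered, with $\mathbb E|e_j|_q^2\le\eta^2$. Applying (4) to $EU=\sum_je_jU_{j,:}$ gives
$$[\![E]\!]_q\le2\sqrt{q\kappa}\,\eta. \tag{7}$$

**Step 1: describing the model.** The next lemma is the central one.

**Lemma A.2.** *Fix a matrix $G$. Let $W=W(\theta)$ and $W'=W'(\theta)$ be weight matrices of the same shape, where $W'=0$ is allowed. Let $\psi_j$ be fixed maps into a finite-dimensional normed space, with $\psi_j(0,0)=0$ and*
$$|\psi_j(u,v)-\psi_j(u',v')|\le\max\{|u-u'|_q,|v-v'|_q\}.$$
*Put $y_j=\psi_j(Gw_j,Gw_j')$. For every $\eta>0$ there are independent coins $N_j$ and estimates $\hat y_j=\hat y_j(\theta,N_j)$ such that*
$$\mathbb E\hat y_j=y_j,\qquad \mathbb E|\hat y_j-y_j|^2\le\eta^2,\qquad \mathbb E|\hat y_j|\le9\max\{|Gw_j|_q,|Gw_j'|_q\}.$$
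*Moreover, $\mathbb H\big((\hat y_j)_j\mid(N_j)_j\big)\le C\nu(G)b'/\eta$ under every law of $\theta$ on $\Theta$.*

It allows us to pass a sketch through one block.

**Lemma A.3.** *Let a block map $Z$ to $Z^+$. Suppose $|Z|_q\le r$, and let $G$ be a sketch with $[\![G-Z]\!]_q\le\epsilon$. Define $\lambda,h,v$ as follows.*

- *For a dense block, $\lambda=b$, $h=1$ and $v=\kappa^{3/2}$.*
- *For an attention block whose input rows have norm at most $R$, put $B=b^2R^2/T$ and $\gamma=\min\{n,e^{2B}\}^{1/q}$. Then $\lambda=\sqrt H\,b\gamma(1+4B)$, $h=\sqrt H$ and $v=H\kappa^2$.*

*Then $|Z^+|_q\le\lambda r$. For every $\zeta>0$ there is a sketch $G^+$, with columns $g_j^+$, such that*
$$
[\![G^+-Z^+]\!]_q\le\lambda(\epsilon+\zeta),\qquad
\sum_j\mathbb E|g_j^+|_q\le9\kappa h\lambda(r+\epsilon),
$$
$$
\operatorname{cost}(G^+)\le\operatorname{cost}(G)+C\sqrt q\,v\,\bar\nu(G)/\zeta .
$$

The bound on $\sum_j\mathbb E|g_j^+|_q$ does not involve $\bar\nu(G)$. For this reason the costs of successive blocks add and do not multiply.

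Index the branches by $k=1,\dots,2K$. For a GIN branch set
$$\Lambda_k=\Lambda_{\rm GIN},\qquad a_k=(LL')^2\kappa^{3/2}(\kappa+\sqrt d)\Lambda_k.$$
For a GT branch set
$$\Lambda_k=e\Lambda_{\rm GT},\qquad a_k=pH(LL')^2\kappa^2(\kappa+\sqrt d)\Lambda_k.$$
Let $\Lambda=\sum_k\Lambda_k$.

**Lemma A.4.** *The output $Z_k$ of branch $k$ satisfies $|Z_k|_2\le\Lambda_k$. For every $t>0$ it has a sketch $G$ with*
$$[\![G-Z_k]\!]_2\le t,\qquad \sum_j\mathbb E|g_j|_2\le18\kappa\Lambda_k,\qquad \operatorname{cost}(G)\le Ca_k/t.$$

**Lemma A.5.** *For every $t>0$, the concatenation $Z=[Z_1,\dots,Z_{2K}]$ has a sketch $G$ with*
$$[\![G-Z]\!]_2\le t,\qquad \bar\nu(G)\le C(1+\ln K)\kappa\Lambda,\qquad \operatorname{cost}(G)\le C\sqrt\kappa\sum_ka_k/t.$$

Let $F_\theta\in\mathbb R^{Mn\times2}$ be the matrix of logits, and let $0<t\le\Lambda$. Apply Lemma A.5 with accuracy $t/3$. Then apply Lemma A.3 to the classifier blocks $l=1,\dots,L'$, with $r=b^{l-1}\Lambda$. Use $\zeta=t/3$ for $l=1$ and $\zeta=b^{l-1}t/(3L')$ for $l\ge2$. The error after block $l$ is at most $b^lt$.

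The first block adds cost at most $C(1+\ln K)\kappa^{5/2}\Lambda/t$. For $l\ge2$, Lemmas A.1 and A.3 show that the input sketch has $\bar\nu\le C\kappa b^{l-1}\Lambda$. Block $l$ therefore adds at most $CL'\kappa^{5/2}\Lambda/t$. By (6) with $U=I_2$, the final sketch $\hat F$ satisfies
$$\mathbb E|\hat F-F_\theta|_2^2\le2(b^{L'}t)^2,\qquad \operatorname{cost}(\hat F)\le\frac{C\mathcal C}{b^{L'}t}. \tag{8}$$
For $t>\Lambda$, the choice $\hat F=0$ satisfies (8).

**Step 2: covering numbers.** Suppose the matrices $F_\theta$, $\theta\in\Theta$, are $\epsilon$-separated in $|\cdot|_2$. Choose $t$ in (8) so that the mean squared error is at most $\epsilon^2/16$. By Markov's inequality, the nearest $F_\theta$ to $\hat F$ identifies $\theta$ with error probability at most $1/4$. Fano's inequality gives
$$\ln|\Theta|-\operatorname{cost}(\hat F)\le\mathbb H(\theta\mid\hat F,\omega)\le\ln2+\tfrac14\ln|\Theta|.$$
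A maximal separated set is a cover, so
$$\ln\mathcal N(\{F_\theta\},\epsilon,|\cdot|_2)\le1+C\mathcal C/\epsilon,$$
where $\theta$ now ranges over all of $\mathcal F$.

Let $\mathcal G$ be the class of dataset losses divided by $\beta$. By Cauchy–Schwarz, the empirical $L_2$ distance between two of its members is at most $(\mu/\beta)|F_\theta-F_{\theta'}|_2$. Hence
$$\ln\mathcal N(\mathcal G,\epsilon)\le1+a/\epsilon,\qquad a=C\mu\mathcal C/\beta.$$

**Step 3: risk bounds.** Write $P_M$ for the empirical mean over datasets, $P$ for the true mean, and $\hat{\mathcal R}$ for empirical Rademacher complexity. A function $g\in\mathcal G$ with $P_Mg\le r$ has empirical $L_2$ norm at most $\sqrt r$. Dudley's entropy integral gives
$$
\hat{\mathcal R}\{g\in\mathcal G:P_Mg\le r\}\le\frac C{\sqrt M}\int_0^{\sqrt r}\sqrt{1+a/\epsilon}\,d\epsilon\le\frac{C(\sqrt r+\sqrt a\,r^{1/4})}{\sqrt M}=:\varphi(r).
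$$
For a $[0,1]$-valued class, with probability at least $1-\delta$ every $g$ satisfies
$$Pg\le P_Mg+2\hat{\mathcal R}(\mathcal G)+3\sqrt{\ln(2/\delta)/(2M)}$$
(Mohri et al., 2018, Theorem 3.3). Since $\hat{\mathcal R}(\mathcal G)\le\varphi(1)$, part (a) follows.

For part (b) we use the following result (Bousquet, 2002, Theorem 6.1). Let $\mathcal G$ be $[0,1]$-valued. Suppose that $\hat{\mathcal R}\{g:P_Mg\le r\}\le\varphi(r)$ for all samples and all $r>0$, where $\varphi$ is nondecreasing and $\varphi(r)/\sqrt r$ is nonincreasing. Let $r^*$ be the largest solution of $\varphi(r)=r$. Then, with probability at least $1-\delta$, every $g$ satisfies
$$Pg\le2P_Mg+Cr^*+C\big(\ln(2/\delta)+\ln\ln(3M)\big)/M.$$
Replacing $b_A$ by $n$ makes our $\varphi$ independent of the sample, and $r^*\le C\big(1/M+(a/M)^{2/3}\big)$. This proves (b). ∎

## B Lemmas and Proofs

### B.1 Proof for Lemma A.1

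We use the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986). For any seminorm $\|\cdot\|_*$ on $\mathbb R^s$, the Euclidean unit ball has a $t$-cover of log-size at most $C(\mathbb E\|\xi\|_*)^2/t^2$, where $\xi$ is standard Gaussian.

Suppose $G=G'D$. The image of the unit ball under $D$ has a Euclidean $u$-cover of log-size at most $C\|D\|_F^2/u^2$. Gaussian moment bounds give $\mathbb E|G'\xi|_q\le\sqrt q\,|G'|_q$. So the image under $G'$ of each ball of radius $u$ has a $t$-cover of log-size at most $Cqu^2|G'|_q^2/t^2$. Adding the two bounds with $u^2=t\|D\|_F/(\sqrt q\,|G'|_q)$ yields
$$\nu(G)\le C\sqrt q\,|G'|_q\|D\|_F.$$
Taking $D=I$ gives the bound with $\sqrt s\,|G|_q$. For the other bound, discard zero columns and take $D=\operatorname{diag}(|g_j|_q^{1/2})$. Then $\|D\|_F^2=\sum_j|g_j|_q$, and (3) gives $|G'|_q^2\le\sum_j|g_j|_q$.

Finally, if $\|w\|=1$ and $t<|Gw|_q$, no ball of radius $t$ contains both $Gw$ and $-Gw$. Hence $\nu(G)\ge|Gw|_q\ln2$. ∎

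### B.2 Proof for Lemma A.2

Write $\nu=\nu(G)$. If $\nu=0$, then $G=0$ and there is nothing to prove.

*Rounding.* Fix $t>0$. For each integer $u\ge1$, fix a $t$-cover of $\{Gw:\|w\|\le ut/(2\nu)\}$ with at most $e^{u/2}$ points. Put $x(w)=2\nu\|w\|/t$.

If $|Gw|_q\le t$, set $\pi_t(w)=0$. Otherwise $x(w)>1$ by Lemma A.1, and we let $\pi_t(w)$ be a nearest point to $Gw$ in the cover with index $u=\lceil x(w)\rceil\le2x(w)$. In both cases
$$|\pi_t(w)-Gw|_q\le t,\qquad |\pi_t(w)|_q\le2|Gw|_q.$$

Assign mass $1/2$ to zero and mass $2^{-u-1}e^{-u/2}$ to each point of the $u$-th cover. The total mass is at most 1, and $\pi_t(w)$ has mass at least $e^{-1-3x(w)}$. By Gibbs' inequality,
$$\mathbb H(\pi_t(w_j))\le1+3\,\mathbb E_\theta x(w_j).$$
For $j\ge4\nu b'/t$, (5) gives $x(w_j)\le1$ for every $\theta$. Then $\pi_t(w_j)=0$, and its entropy is zero. Therefore
$$\sum_j\mathbb H(\pi_t(w_j))\le\frac{4\nu b'}t+\frac{6\nu b'}t=\frac{10\nu b'}t. \tag{9}$$
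The same bound holds for $W'$.

*Debiasing.* For $i\ge0$, let $t_i=4^{-i}\eta/14$ and $y_{j,i}=\psi_j(\pi_{t_i}(w_j),\pi_{t_i}(w_j'))$. Then $|y_{j,i}-y_j|\le t_i$ and $|y_{j,i}-y_{j,i-1}|\le5t_i$. Take independent integers $N_j\ge0$ with $\Pr(N_j\ge i)=8^{-i}$, and set
$$\hat y_j=y_{j,0}+\sum_{i\ge1}8^i\,\mathbf 1\{N_j\ge i\}\,(y_{j,i}-y_{j,i-1}).$$
The $i$-th summand has root mean square at most $8^{i/2}\cdot5t_i=5\cdot2^{-i/2}t_0$. These numbers sum to less than $13t_0$. So the series converges in $L_2$, its mean telescopes to $y_j$, and its root mean square error is at most $14t_0=\eta$.

Let $z=\max\{|Gw_j|_q,|Gw_j'|_q\}$. The $i$-th increment vanishes when $t_i\ge z$. Hence
$$\mathbb E|\hat y_j|\le2z+\sum_{i:\,t_i<z}5t_i\le2z+\tfrac{20}3z\le9z.$$

Given the coins, the estimates are determined by $\pi_{t_i}(w_j)$ and $\pi_{t_i}(w_j')$ for $i\le N_j$. The coins are independent of $\theta$. Subadditivity of entropy and (9) thus bound the conditional entropy by
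$$\sum_{i\ge0}8^{-i}\,\frac{20\nu b'}{t_i}=\frac{560\,\nu b'}\eta.\qquad∎$$

### B.3 Proof for Lemma A.3

We apply Lemma A.2 to the realized value of $G$, always with fresh coins. By the chain rule,
$$\operatorname{cost}(G^+)\le\operatorname{cost}(G)+\mathbb H(G^+\mid G,\omega).$$
Lemma A.2 holds for the conditional law of $\theta$ given $G$ and the old coins. Each application therefore adds at most $C\bar\nu(G)b'/\eta$ to the cost. Also, (6) gives
$$\sum_j\mathbb E|Gw_j|_q\le(r+\epsilon)b'. \tag{10}$$

**Dense block.** Clearly $|Z^+|_q\le br$. Apply Lemma A.2 with $\psi_j(u,v)=\phi(u)$, $W'=0$ and $\eta=b\zeta/(2\sqrt{q\kappa})$, and let $g_j^+=\hat y_j$. By (7) and (6) respectively,
$$[\![G^+-\phi(GW)]\!]_q\le b\zeta,\qquad [\![\phi(GW)-\phi(ZW)]\!]_q\le b\epsilon.$$
The column bound follows from (10), and the cost bound from the value of $\eta$.

**Attention block.** Write $[\cdot]_\alpha$ for entrywise clipping to $[-\alpha,\alpha]$, and put $P(S)=\operatorname{softmax}([S]_B)$. The rows of $P(S)$ sum to 1, and its entries are at most $\gamma^q/n$. Jensen's inequality gives
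$$|P(S)Y|_q\le\gamma|Y|_q. \tag{11}$$
Together with (3), this shows $|Z^+|_q\le\lambda r$.

If the rows of $Y$ have norm at most $y$, then also
$$|(P(S)-P(S'))Y|_q\le y\gamma\,\big|[S]_B-[S']_B\big|_q. \tag{12}$$
To see this, move one row of clipped scores along the segment with increment $\Delta\in\mathbb R^n$. Its softmax $\pi$ has derivative $\dot\pi_a=\pi_a(\Delta_a-\langle\pi,\Delta\rangle)$. Hence
$$\|\dot\pi\|_1\le\Big(\sum_a\pi_a\Delta_a^2\Big)^{1/2}\le\Big(\sum_a\pi_a|\Delta_a|^q\Big)^{1/q}\le\gamma\Big(\frac1n\sum_a|\Delta_a|^q\Big)^{1/q}.$$
Integrating along the segment and averaging $q$-th powers over rows proves (12).

*Propagating the old error.* Consider one head. For $\star\in\{Q,K,V\}$ put $Z_\star=ZW_\star$. Its rows have norm at most $bR$. By (5), the entries of its $j$-th column are bounded by
$$\alpha_j=R\min\{b,2b'/j\},\qquad\text{and}\qquad\sum_j\alpha_j^2\le R^2\int_0^\infty\min\{b,2b'/x\}^2dx=4\kappa b^2R^2.$$
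Let $\tilde Z_\star$ be $GW_\star$ with its $j$-th column clipped at $\alpha_j$. Clipping does not increase the distance to $Z_\star$, so
$$(\mathbb E|\tilde Z_\star-Z_\star|_q^2)^{1/2}\le b\epsilon.$$

Within each dataset, let $S=Z_QZ_K^\top/T$ and $\tilde S=\tilde Z_Q\tilde Z_K^\top/T$. Suppose a query row and a key row have errors of norms $x$ and $x'$. The corresponding entry of $[\tilde S]_B-S$ is then at most, in absolute value,
$$\frac{bR(x+x')+\min\{xx',2b^2R^2\}}T\le\frac{2bR(x+x')}T.$$
Here we used $\min\{xx',2b^2R^2\}\le\sqrt2\,bR\sqrt{xx'}$. It follows that
$$\big(\mathbb E|[\tilde S]_B-S|_q^2\big)^{1/2}\le4b^2R\epsilon/T.$$
Now write
$$P(\tilde S)\tilde Z_V-P(S)Z_V=P(\tilde S)(\tilde Z_V-Z_V)+(P(\tilde S)-P(S))Z_V.$$
By (11) and (12), this has root mean square at most $\gamma b(1+4B)\epsilon$. By (3), the $H$ heads together contribute at most $\lambda\epsilon$.

*Describing the head.* Apply Lemma A.2 twice, with independent coins.

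First use $W_V$, $W'=0$ and $\psi_j(u,v)=[u]_{\alpha_j}$. This gives an estimate $\hat Z_V$ of $\tilde Z_V$.

Next use $W_Q$, $W_K$ and
$$\psi_j(u,v)=\frac{[u]_{\alpha_j}[v]_{\alpha_j}^\top}{2\alpha_j},$$
with the product taken within each dataset. This map has the required Lipschitz property for the norm $|\cdot|_q$ on score arrays. Set $\hat S=T^{-1}\sum_j2\alpha_j\hat y_j$. By (4),
$$(\mathbb E|\hat S-\tilde S|_q^2)^{1/2}\le8\sqrt{q\kappa}\,bR\eta/T.$$

Let $G^+$ concatenate $P(\hat S)\hat Z_V$ over the heads. The new error in one head is
$$P(\hat S)(\hat Z_V-\tilde Z_V)+(P(\hat S)-P(\tilde S))\tilde Z_V.$$
Condition on the old coins and the score coins. Then the columns of the first term, over all heads, are independent and centered. By (11) and (7), they contribute at most $2\sqrt{q\kappa}\,\gamma\eta$.

The rows of $\tilde Z_V$ have norm at most $2\sqrt\kappa\,bR$. By (12) and (3), the second terms contribute at most $16\sqrt{qH}\,\kappa\gamma B\eta$.

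The two contributions sum to at most $4\sqrt q\,\kappa\lambda\eta/b$. This equals $\lambda\zeta$ when $\eta=b\zeta/(4\sqrt q\,\kappa)$. With this choice, the $2H$ applications of Lemma A.2 cost at most $C\sqrt q\,H\kappa^2\bar\nu(G)/\zeta$. Finally, (10) and (11) give
$$\sum_j\mathbb E|g_j^+|_q\le9H\gamma b'(r+\epsilon)\le9\kappa\sqrt H\,\lambda(r+\epsilon).\qquad∎$$

### B.4 Proof for Lemma A.4

Use $q=2$ in a GIN and $q=p$ in a GT. At an aggregation block, set $G^+=AG$ and $\lambda=b_A$. This adds no cost, and it multiplies the norm, the error and $\bar\nu$ by at most $b_A$.

A branch has $D=L(L'+1)$ blocks. Let $r_l$ be the product of the first $l$ factors $\lambda$, with $r_0=1$. The output of block $l$ has norm at most $r_l$. In a GT, the definition of $p$ gives $\prod_i\gamma_i\le e$. Hence $r_D\le\Lambda_k$ for both kinds of branch.

If $t>r_D$, the zero sketch suffices. Otherwise put $\tau=t/(Dr_D)\le1/D$. Start from the input features, which cost nothing, and use $\zeta=\tau r_{l-1}$ at block $l$. By induction, the error after block $l$ is at most $l\tau r_l\le r_l$.

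By Lemmas A.1 and A.3, the sketch entering block $l$ has
$$\bar\nu\le C\sqrt q\,(\kappa+\sqrt d)\,r_{l-1},$$
with an extra factor $\sqrt H$ if the preceding block is an attention block. Attention blocks are never consecutive. So each block adds cost at most $C\kappa^{3/2}(\kappa+\sqrt d)/\tau$ in a GIN, and at most $CpH\kappa^2(\kappa+\sqrt d)/\tau$ in a GT. Summing over the $D\le2LL'$ blocks gives $Ca_k/t$.

The last block is dense, so $\sum_j\mathbb E|g_j|_q\le18\kappa r_D$. Since $|\cdot|_2\le|\cdot|_q$, the error and column bounds also hold with exponent 2. ∎

### B.5 Proof for Lemma A.5

We debias once more, so that the errors of different branches become nearly orthogonal. Let $\eta=t/(14\sqrt\kappa)$ and $t_i=4^{-i}\eta$. Let $J$ be the least integer with $16^J\ge2K$.

For each $k$ and $0\le i\le J$, let $G_{k,i}$ be the sketch of Lemma A.4 at accuracy $t_i$. Take integers $N_k$ with $\Pr(N_k\ge i)=8^{-i}$, and let all coins be independent. Define
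$$G_k=G_{k,0}+\sum_{i=1}^J8^i\,\mathbf 1\{N_k\ge i\}(G_{k,i}-G_{k,i-1}),\qquad G=[G_1,\dots,G_{2K}].$$
The matrices
$$E_k=G_k-G_{k,J}=\sum_{i=1}^J\big(8^i\,\mathbf 1\{N_k\ge i\}-1\big)(G_{k,i}-G_{k,i-1})$$
are independent and centered. They satisfy $[\![E_k]\!]_2\le\sum_{i\ge1}8^{i/2}\cdot5t_i\le13\eta$.

Let $\|U\|_F^2\le\kappa$, and split $U$ into row blocks $U_k$. Orthogonality and (6) give
$$\mathbb E\Big|\sum_kE_kU_k\Big|_2^2\le169\,\kappa\eta^2.$$
The remaining error $\sum_k(G_{k,J}-Z_k)U_k$ has root mean square at most
$$t_J\sum_k\|U_k\|_F\le t_J\sqrt{2K\kappa}\le\sqrt\kappa\,\eta.$$
Hence $[\![G-Z]\!]_2\le14\sqrt\kappa\,\eta=t$.

By subadditivity of entropy,
$$\operatorname{cost}(G)\le\sum_k\sum_i8^{-i}\,\frac{Ca_k}{t_i}\le\frac{C\sqrt\kappa}t\sum_ka_k.$$
The expected column norms of $G$ sum to at most $18(2J+1)\kappa\Lambda$. Lemma A.1 then gives the bound on $\bar\nu(G)$. ∎

## C Proof for Theorem 4.2

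We construct $N$ datasets with well-separated features and show that the model can push their outlier scores in any prescribed directions. Notation introduced in this appendix is local. We write $x_+=\max\{x,0\}$ and take $m_0$ sufficiently large.

**Step 1: the datasets.** Let $Q=\lceil N^{1/(m-1)}\rceil$. Choose $N$ distinct vectors $h\in\mathbb R^m$ with $h_1=2$ and
$$h_r\in\Big\{2-\frac{r-1}m-\frac u{mQ}:u=0,\dots,Q-1\Big\},\qquad r=2,\dots,m.$$
Each satisfies $2=h_1>\dots>h_m>1$. The dataset associated with $h$ consists of the vertices of the box $\prod_r[0,h_r]$, each repeated $n/2^m$ times. Label any points as outliers, in the prescribed proportion $\varpi\le1/4$. The distribution is uniform over these $N$ labeled datasets.

The distance between two random vertices is $(\sum_rh_r^2\xi_r)^{1/2}$, where the $\xi_r$ are independent fair bits. This is at least $\sum_r\xi_r/\sqrt m$, and its mean square is at most $2m$. Hence $\sqrt m/2\le\bar\sigma\le\sqrt{2m}$. For each bandwidth $\sigma=\rho_k\bar\sigma$ we obtain
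$$z_r:=\frac{h_r^2}{4\sigma^2}\in\Big[\frac1{72m},\frac{16}m\Big].$$

**Step 2: their features.** The kernel matrix is the tensor product of an all-ones matrix with the matrices
$$\begin{pmatrix}1&e^{-2z_r}\\e^{-2z_r}&1\end{pmatrix},\qquad r=1,\dots,m.$$
Put $t_r=\tanh z_r$. The nonzero eigenvalues are $\lambda\prod_{r\in I}t_r$ for $I\subseteq\{1,\dots,m\}$, where
$$\lambda=n\prod_r\frac{1+e^{-2z_r}}2\in[e^{-16}n,\,n]$$
is the common row sum. The lower bound uses $(1+e^{-2z})/2\ge e^{-z}$.

For large $m$ we have $t_1^2<t_m$ and $\sum_rt_r^3\le1$. So the leading $m+1$ eigenvalues are $\lambda>\lambda t_1>\dots>\lambda t_m$. They are simple, and their eigenvectors have entries $\pm n^{-1/2}$. Whatever signs the SVD chooses, the first $m+1$ entries of every row of $AX$ have absolute values
$$v=n^{-1/2}\lambda^{3/2}\big(1,t_1^{3/2},\dots,t_m^{3/2}\big).$$

Let $x=v/\|v\|$, with coordinates indexed from 0 to $m$. Each coordinate is at least $cm^{-3/2}$. Suppose two of the datasets give vectors $x,x'$ at distance $\Delta$, for the same $k$. Then $|\ln x_r-\ln x_r'|\le Cm^{3/2}\Delta$ for all $r$. We also have
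$$t_r^{3/2}=\frac{x_r}{x_0},\qquad \frac{d\ln\tanh z}{d\ln z}=\frac{2z}{\sinh2z}\ge\frac12\quad(0<z\le1),\qquad \frac{z_r}{z_1}=\frac{h_r^2}4.$$
These relations give $|\ln h_r-\ln h_r'|\le Cm^{3/2}\Delta$ for all $r$. For some $r$ the left side is at least $1/(2mQ)$. Therefore
$$\Delta\ge c\,m^{-5/2}Q^{-1}. \tag{13}$$

**Step 3: a random neuron with prescribed correlations.** Fix $k$, and let $x^1,\dots,x^N$ be the unit vectors of the $N$ datasets. For $w$ uniform on the unit sphere of $\mathbb R^{m+1}$, the Hermite expansion of ReLU gives
$$\Sigma_{ij}:=\mathbb E\langle w,x^i\rangle_+\langle w,x^j\rangle_+=\frac1{m+1}\sum_{l\ge0}c_l^2\langle x^i,x^j\rangle^l.$$
For even $l\ge2$, the coefficients satisfy
$$c_l^2=\frac{2^{-l}\binom l{l/2}}{2\pi(l-1)^2}\ge\frac1{2\pi l^3}.$$

The inner products $\langle x^i,x^j\rangle$ are nonnegative, and $\ln(2N)\le mQ$. By (13), there is an even $l\le Cm^6Q^3$ with $\langle x^i,x^j\rangle^l\le1/(2N)$ for all $i\ne j$. By Gershgorin's theorem, this entrywise power of the Gram matrix has least eigenvalue at least $1/2$. All other entrywise powers are positive semidefinite. Hence
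$$\lambda_{\min}(\Sigma)\ge c\,m^{-19}Q^{-9}.$$

Since $Q\le2N^{1/(m-1)}$, every $\tau\in\{\pm1\}^N$ satisfies
$$\tau^\top\Sigma^{-1}\tau\le V:=Cm^{19}N^{(m+8)/(m-1)}.$$
We have $(1-9/m)(m+8)/(m-1)\le1$ and $K\Gamma\ge1$. For $C_0$ large enough, the definition of $N$ therefore yields
$$100(m+1)^2V\le K\Gamma. \tag{14}$$

Put $a(w)=\sum_i(\Sigma^{-1}\tau)_i\langle w,x^i\rangle_+$. Then $\mathbb E\,a(w)\langle w,x^i\rangle_+=\tau_i$ and $\mathbb E|a|\le\sqrt V$. Define a random pair $(\zeta,w)$ as follows. With probability $\mathbb E|a|/\sqrt V$, draw $w$ with density proportional to $|a|$ and set $\zeta=\operatorname{sign}a(w)$. Otherwise set $\zeta=0$ and let $w$ be any unit vector. Then
$$\mathbb E\,\zeta\langle w,x^i\rangle_+=\tau_i/\sqrt V,\qquad |\zeta\langle w,x^i\rangle_+|\le1. \tag{15}$$

**Step 4: a random model.** Let $s=\lceil g\rceil\le2g$. For each $k$, draw pairs $(\zeta_{kj},w_{kj})$, $j=1,\dots,s$, as in Step 3, all independently. Set the GT weights to zero. In the $k$-th GIN use the following matrices, padded with zeros.

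1. The first is $\frac b{m+1}[I_{m+1},-I_{m+1}]$.
2. The second has $s$ columns, the $j$-th being $\frac b{\sqrt2\,s}(w_{kj};w_{kj})$.
3. The third has the two columns $\frac b{\sqrt s}(\mathbf 1\{\zeta_{kj}=-1\})_j$ and $\frac b{\sqrt s}(\mathbf 1\{\zeta_{kj}=1\})_j$.
4. All later matrices are $bI_2$.

The first classifier matrix stacks $K$ copies of $bI_2/\sqrt K$, one for each GIN. The other classifier matrices are $bI_2$. Every matrix has spectral norm at most $b$ and $\ell_{2,1}$ norm at most $2b$, so the model always lies in $\mathcal F$.

Since $x_++(-x)_+=|x|$, all rows within a dataset coincide after the second dense block. Each later aggregation therefore multiplies by $\lambda$. All later signals are nonnegative, so later ReLUs act as the identity.

Write $\lambda_{ik}$, $v_{ik}$ and $x^{ik}$ for the quantities of Step 2 on dataset $i$ at bandwidth $k$. At every point of dataset $i$, the outlier logit minus the inlier logit equals
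$$
u_i=\frac1{\sqrt{2K}\,(m+1)s^{3/2}}\sum_{k=1}^Kg_{ik}\sum_{j=1}^s\zeta_{kj}\langle w_{kj},x^{ik}\rangle_+,
$$
where
$$g_{ik}=b^{(L+1)L'}\lambda_{ik}^{L-1}\|v_{ik}\|\in[e^{-24L}g,\ \sqrt2\,g].$$
By (14), (15) and independence,
$$
\mathbb E\,\tau_iu_i\ge\frac{e^{-24L}g\sqrt K}{\sqrt2\,(m+1)\sqrt{sV}}\ge\frac{\sqrt{K\Gamma/V}}{2(m+1)}\ge5,
\qquad
\operatorname{Var}u_i\le\frac{g^2}{(m+1)^2s^2}\le1.
$$
Chebyshev's inequality gives $\Pr(\tau_iu_i\ge2)\ge8/9$. The outlier score $o_i=1/(1+e^{-u_i})$ therefore satisfies
$$\mathbb E\,\tau_i\big(o_i-\tfrac12\big)\ge\frac89\cdot\frac1{1+e^{-2}}-\frac12\ge\frac14. \tag{16}$$

**Step 5: the gap.** The loss on dataset $i$ is $\varpi+(1-2\varpi)o_i$. Let $\hat p_i$ be the frequency of this dataset in the training sample. Then
$$\mathcal L(f)-\hat{\mathcal L}(f)=(1-2\varpi)\sum_i\Big(\frac1N-\hat p_i\Big)\Big(o_i-\frac12\Big).$$
Choose $\tau_i=\operatorname{sign}(1/N-\hat p_i)$, breaking ties arbitrarily. Averaging over the random model and using (16) gives
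$$\sup_{f\in\mathcal F}\big(\mathcal L(f)-\hat{\mathcal L}(f)\big)\ge\frac18\sum_i\Big|\frac1N-\hat p_i\Big|.$$
The expectation of the sum is $(N/M)\,\mathbb E|Y|$, where $Y=\operatorname{Bin}(M,1/N)-M/N$.

If $M<N$, then $\mathbb E|Y|=2(M/N)(1-1/N)^M\ge2M/(eN)$.

If $M\ge N$, the variance $\varsigma^2$ of $Y$ is at least $M/(2N)\ge1/2$. Hence $\mathbb EY^4\le3\varsigma^4+\varsigma^2\le5\varsigma^4$. Hölder's inequality then gives
$$\mathbb E|Y|\ge\frac{\varsigma^3}{(\mathbb EY^4)^{1/2}}\ge\sqrt{\frac M{10N}}.$$

In both cases the expected gap is at least $\min\{1,\sqrt{N/M}\}/(8\sqrt{10})$. Since $8\sqrt{10}<26$, the theorem follows. ∎
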